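\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{On Optimal Execution with Linear Transient Impact\\ and Stochastic Resilience: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the explicit solution of Chen, Ludkovski and Vo{\ss} to a discrete-time execution problem with linear, exponentially decaying price impact, additive noise in the price deviation, a quadratic inventory penalty and no sign constraint on trades. First, we give a short, self-contained proof of their result for its whole range of parameters. The one delicate point is the positivity of the denominators in a recursion for three coupled coefficients. We obtain it from a lower bound on the associated quadratic form, which passes from one period to the next in a single line. A telescoping sum then gives optimality and uniqueness, for any martingale difference noise with constant conditional variance. Second, and as a supplement to this proof, we solve the recursion in closed form.
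\end{abstract}

\begin{description}
\item[Keywords:] optimal execution, transient price impact, stochastic resilience, Riccati recursion
\end{description}

\section{Introduction}

In the order book model of Obizhaeva and Wang~\cite{OW}, each trade moves the price in proportion to its size, and the displacement then fades at an exponential rate. Chen, Ludkovski and Vo{\ss}~\cite{CLV} add random shocks to the displacement and a running penalty on the unfilled order. Their main theoretical result, \cite[Proposition~1]{CLV}, solves the resulting discrete-time problem when impact is linear and both buying and selling are allowed. The value function is quadratic, its three coefficients obey a backward recursion, and the optimal trade is linear in the state. This solution is the benchmark for their neural network solver.

The result does not follow directly from the textbook linear-quadratic theory for nonnegative costs, because the cost of a single trade can have either sign. One has to show that the denominators of the recursion are positive, and this is where the difficulty lies. In~\cite[Lemma~2]{CLV} the first two denominators are computed. The remaining ones are referred to a backward induction, based on a rational identity in all three coefficients, which the authors call tedious and do not write out. We know of no other proof of the full statement.

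We make two contributions. The main one is a complete proof of the result, restated as Proposition~\ref{prop:main}, in which no denominator has to be computed. Let $Q_n(x,d)$ be the quadratic form with the three coefficients of period $n$, where $x$ is the unfilled order and $d$ the price deviation. Let $\eta>0$ be the impact parameter, $\rho\in[0,1)$ the decay factor and $\nu\ge0$ the inventory penalty. We observe that the inequality
\[
Q_n(x,d)\ \ge\ -\frac{\rho^2d^2}{2\eta}
\]
is by itself a sufficient induction hypothesis. The next denominator is a positive multiple of $\eta/2+\nu+Q_n(-1,\eta)$, so its positivity is this inequality at one point. Apart from this, the proof completes one square and adds up a telescoping sum. It uses neither a dynamic programming principle nor the normality of the shocks. Our second contribution, Proposition~\ref{prop:closed}, is not needed for the first. In the same model it gives formulas for the coefficients and the optimal inventory that involve no recursion.

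The ingredients have clear precedents. Execution costs have been rewritten in terms of squared deviations by Fruth et al.~\cite[Lemmas~7.4 and~8.6]{FSU}, Bank and Fruth~\cite[Proposition~3.2]{BF} and Ackermann et al.~\cite[Proposition~1.4]{AKU24}. In control theory, $\rho^2d^2/(2\eta)$ is a storage function in the sense of Willems~\cite{W}, and verification by completing squares is classical; see {\AA}str\"om~\cite{As}. The closest work is Ackermann et al.~\cite[Theorem~2.1]{AKU21}, which treats random depth and resilience in discrete time, without inventory penalty or additive noise. There the value function is identified as a difference of two squares by means of a scalar recursion, and for $\nu=0$ and $\rho>0$ that formula implies the inequality above. Our proof dispenses with the exact form, with the scalar recursion, and with the translation back to three coefficients. We do follow the approach of~\cite{AKU21,AKU24} to prove Proposition~\ref{prop:closed}.

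Section~\ref{sec:model} sets up the control problem and Section~\ref{sec:solution} states the results. Section~\ref{sec:conclusion} concludes, and all proofs are collected in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:model}

Fix a horizon $N\in\mathbb{N}$ and a filtered probability space $(\Omega,\cF,(\cF_n)_{n=0,\ldots,N},\mathbb{P})$. The parameters are the resilience $\kappa\in(0,1]$, the price impact $\eta>0$, the inventory penalty $\nu\ge0$ and the noise level $\sigma\ge0$. Throughout we write
\[
\rho:=1-\kappa\in[0,1).
\]
The shocks $(\epsilon_n)_{n=1,\ldots,N}$ are adapted and square integrable, with
\begin{equation}\label{eq:noise}
\E[\epsilon_n\mid\cF_{n-1}]=0,\qquad \E[\epsilon_n^2\mid\cF_{n-1}]=\sigma^2 .
\end{equation}
This covers the independent Gaussian shocks and the filtration used in~\cite{CLV}, as well as the deterministic case $\sigma=0$.

\subsection{Trading Strategies and Their Costs}

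Consider a trader who enters period $n$ with $x\in\R$ shares left to buy, when the price deviation is $d\in\R$. Her set $\cA_n^\circ$ of admissible strategies consists of all real-valued $(u_j)_{j=n,\ldots,N}$ with $u_j\in L^2(\cF_{j-1})$ and $\sum_{j=n}^Nu_j=x$. The unfilled order and the deviation start from $X_{n-1}=x$ and $D_{n-1}=d$ and follow
\begin{equation}\label{eq:state}
X_j=X_{j-1}-u_j,\qquad D_j=\rho D_{j-1}+\eta u_j+\epsilon_j\qquad(j=n,\ldots,N).
\end{equation}
A trade of size $u$ in the state $(x,d)$ costs
\[
\ell(x,d,u):=\Big(\rho d+\frac{\eta}{2}u\Big)u+\nu(x-u)^2 .
\]
The expected cost of a strategy and the value function are
\begin{equation}\label{eq:value}
J_n(x,d;u):=\E\bigg[\sum_{j=n}^N\ell(X_{j-1},D_{j-1},u_j)\bigg],\qquad
V_n^\circ(x,d):=\inf_{u\in\cA_n^\circ}J_n(x,d;u).
\end{equation}
This is the unconstrained problem of~\cite[(12)--(13)]{CLV} with impact exponent $\alpha=1$. For $n=1$ we denote the given initial state by $(X_0,d_0)\in\R^2$.

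\section{Explicit Solution of the Linear Problem}\label{sec:solution}

The following is \cite[Proposition~1]{CLV}, under the weaker assumption~\eqref{eq:noise} on the shocks. We abbreviate three expressions that recur in it. The denominator in the recursion of~\cite{CLV} is our $4h_n$, so the statement includes \cite[Lemma~2]{CLV}.

\begin{prop}\label{prop:main}
In the setting of Section~\ref{sec:model}, let $a_N:=\eta/2$, $b_N:=\rho$ and $c_N:=0$. For $n=N-1,\ldots,1$ put
\begin{equation}\label{eq:ABh}
\begin{gathered}
A_n:=2\nu+2a_{n+1}-\eta b_{n+1},\qquad B_n:=1-b_{n+1}+2\eta c_{n+1},\\
h_n:=\frac{\eta}{2}+\nu+a_{n+1}-\eta b_{n+1}+\eta^2c_{n+1},
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:recursion}
a_n:=\nu+a_{n+1}-\frac{A_n^2}{4h_n},\qquad
b_n:=\rho b_{n+1}+\frac{2\rho A_nB_n}{4h_n},\qquad
c_n:=\rho^2c_{n+1}-\frac{\rho^2B_n^2}{4h_n}.
\end{equation}
Then every $h_n$ is positive, so that the recursion is well defined, and
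\begin{equation}\label{eq:V}
V_n^\circ(x,d)=a_nx^2+b_nxd+c_nd^2+\sigma^2\sum_{j=n+1}^Nc_j\qquad(n=1,\ldots,N).
\end{equation}
Up to null sets, the unique optimal strategy in $\cA_1^\circ$ is
\begin{equation}\label{eq:feedback}
u_n^\circ=\frac{A_nX_{n-1}^\circ-\rho B_nD_{n-1}^\circ}{2h_n}\quad(n=1,\ldots,N-1),\qquad u_N^\circ=X_{N-1}^\circ,
\end{equation}
where, for $n=0,\ldots,N$,
\begin{equation}\label{eq:optstate}
X_n^\circ=X_0-\sum_{j=1}^nu_j^\circ,\qquad
D_n^\circ=\rho^nd_0+\sum_{j=1}^n\rho^{n-j}(\eta u_j^\circ+\epsilon_j).
\end{equation}
\end{prop}

\begin{rem}[Why the Denominators Are Positive]
Let $\sigma=0$ and $x=d=0$. Then $h_n$ is the cost of buying one share in period $n$ and unwinding it optimally afterwards. The purchase costs $\eta/2+\nu$ and creates the deviation $\eta$. By the next trade this has decayed to $\rho\eta$, from which at most $(\rho\eta)^2/(2\eta)$ can be earned back. The round trip thus costs at least $\nu+\eta(1-\rho^2)/2$. Lemma~\ref{lem:key} below is the formal version of this argument.
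\end{rem}

\subsection{Solving the Recursion}

Let $N\ge2$, and set $\theta:=2\nu/\eta$ and $m:=1-\rho^2+\rho\theta>0$. Define $w_0,\ldots,w_N$ by
\begin{equation}\label{eq:w}
w_N=1,\qquad w_{N-1}=\frac{2\kappa+\theta}{m},\qquad
w_{n-1}-2w_n+w_{n+1}=\frac{\theta\kappa^2}{m}\,w_n\quad(n=1,\ldots,N-1).
\end{equation}
Since $w_{N-1}-w_N=\kappa(\kappa+\theta)/m>0$, backward induction gives $w_0>w_1>\cdots>w_N=1$. The recurrence is linear with constant coefficients. Its solution is, for $k=0,\ldots,N$,
\begin{equation}\label{eq:wexplicit}
w_{N-k}=
\begin{cases}
1+\dfrac{k\kappa}{2-\kappa}&\text{if }\nu=0,\\[2.5ex]
\dfrac{(2\kappa+\theta)\sinh(k\omega)-m\sinh((k-1)\omega)}{m\sinh\omega}&\text{if }\nu>0,
\end{cases}
\end{equation}
where $\omega>0$ is given by $\cosh\omega=1+\theta\kappa^2/(2m)$.

\begin{prop}\label{prop:closed}
In the setting of Proposition~\ref{prop:main}, let $N\ge2$. For $n=1,\ldots,N$ we have
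\begin{equation}\label{eq:abc}
a_n=\frac{\eta p_n}{2},\quad b_n=\rho p_n,\quad c_n=\frac{\rho^2(p_n-1)}{2\eta},
\quad\text{where}\quad
p_n:=\frac{1}{\kappa^2}\Big(m\frac{w_{n-1}}{w_n}-(1-\rho^2)-\theta\Big).
\end{equation}
Moreover, for $n=1,\ldots,N-1$,
\begin{equation}\label{eq:XD}
X_n^\circ=\frac{w_{n+1}-\rho w_n}{\kappa\eta}\,\xi_{n-1},\qquad
D_n^\circ=\frac{w_n-w_{n+1}}{\kappa}\,\xi_{n-1}+\epsilon_n,
\end{equation}
with the martingale
\[
\xi_n:=\frac{\eta X_0+\rho d_0}{w_1}+\rho\sum_{j=1}^n\frac{\epsilon_j}{w_{j+1}}\qquad(n=0,\ldots,N-1).
\]
\end{prop}

By~\eqref{eq:XD} and $X_N^\circ=0$, the trades $u_n^\circ=X_{n-1}^\circ-X_n^\circ$ are affine in the shocks, with coefficients that do not depend on $\sigma$. Their means are therefore the optimal trades for $\sigma=0$, and they are Gaussian if the shocks are jointly Gaussian, as noted in~\cite[Corollary~1]{CLV}.

\subsection{The Deterministic Case $\sigma=0$}

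Without noise, $\xi$ is constant. Formula~\eqref{eq:XD} then describes, through the single sequence $w$, the strategy that \cite[Proposition~2]{CLV} expresses through nine auxiliary vectors. Hyperbolic profiles of this kind are familiar from Almgren and Chriss~\cite{AC} for temporary impact, and from Skachkov~\cite{S} for exponentially decaying impact in continuous time. If the inventory penalty also vanishes, we recover the known U-shaped schedule; cf.~\cite[Corollary~6.1]{AFS} and~\cite[Corollary~2]{CLV}.

\begin{cor}\label{cor:U}
Let $N\ge2$ and $\sigma=\nu=0$. Then
\[
D_1^\circ=\cdots=D_{N-1}^\circ=\frac{\eta X_0+\rho d_0}{2+(N-2)\kappa}.
\]
If in addition $d_0=0$, then $u_1^\circ=u_N^\circ=X_0/(2+(N-2)\kappa)$ and $u_n^\circ=\kappa u_1^\circ$ for $1<n<N$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

The solution of the unconstrained linear problem rests on one fact: a trader cannot earn more from a price deviation than it would cost to create it. Taken as an induction hypothesis, this fact keeps all denominators of the recursion positive, with a bound that does not depend on the horizon. We make no claim about nonlinear impact or buy-only strategies, which are studied numerically in~\cite{CLV}.

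\section{Proofs}\label{sec:proofs}

Write
\[
Q_n(x,d):=a_nx^2+b_nxd+c_nd^2,\qquad
\varphi_n(x,d):=\frac{A_nx-\rho B_nd}{2h_n}.
\]
For a trade $u$ in the state $(x,d)$, let $z:=\rho d+\eta u$ be the deviation after the trade and before the next shock. Factoring a difference of squares shows that
\begin{equation}\label{eq:squares}
\ell(x,d,u)=\frac{z^2-\rho^2d^2}{2\eta}+\nu(x-u)^2 .
\end{equation}

\begin{lemma}\label{lem:key}
For $n=N-1,\ldots,1$ we have $h_n\ge\nu+\eta(1-\rho^2)/2>0$ and
\begin{equation}\label{eq:step}
\ell(x,d,u)+Q_{n+1}(x-u,z)=Q_n(x,d)+h_n\big(u-\varphi_n(x,d)\big)^2\qquad(x,d,u\in\R).
\end{equation}
\end{lemma}

\begin{proof}
We use backward induction, with the hypothesis that $Q_n$ is defined and
\begin{equation}\label{eq:bound}
Q_n(x,d)\ge-\frac{\rho^2d^2}{2\eta}\qquad(x,d\in\R).
\end{equation}
For $n=N$ this follows from~\eqref{eq:squares}, because $Q_N(x,d)=\ell(x,d,x)$. Assume it for $n+1$. At the point $(-1,\eta)$ it gives
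\[
h_n=\frac{\eta}{2}+\nu+Q_{n+1}(-1,\eta)\ge\nu+\frac{\eta}{2}(1-\rho^2)>0,
\]
so $Q_n$ and $\varphi_n$ are defined. In powers of $u$, the left side of~\eqref{eq:step} is, by~\eqref{eq:ABh},
\[
h_nu^2-(A_nx-\rho B_nd)\,u+\nu x^2+Q_{n+1}(x,\rho d),
\]
while~\eqref{eq:recursion} says, coefficient by coefficient, that
\[
Q_n(x,d)=\nu x^2+Q_{n+1}(x,\rho d)-\frac{(A_nx-\rho B_nd)^2}{4h_n}.
\]
Completing the square gives~\eqref{eq:step}. Finally, take $u=\varphi_n(x,d)$ in~\eqref{eq:step}. By~\eqref{eq:squares} and the hypothesis,
\[
Q_n(x,d)=\ell(x,d,u)+Q_{n+1}(x-u,z)\ge\frac{z^2-\rho^2d^2}{2\eta}-\frac{\rho^2z^2}{2\eta}\ge-\frac{\rho^2d^2}{2\eta},
\]
which is~\eqref{eq:bound} for $n$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:main}:}
The $h_n$ are positive by Lemma~\ref{lem:key}. Fix $n$, a state $(x,d)$ and $u\in\cA_n^\circ$. For $n\le j<N$, the variables $X_j$ and $Z_j:=\rho D_{j-1}+\eta u_j$ belong to $L^2(\cF_{j-1})$, and $D_j=Z_j+\epsilon_j$. Hence~\eqref{eq:noise} gives
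\[
\E[Q_{j+1}(X_j,D_j)\mid\cF_{j-1}]=Q_{j+1}(X_j,Z_j)+\sigma^2c_{j+1}.
\]
Combining this with~\eqref{eq:step} at $(X_{j-1},D_{j-1},u_j)$, we obtain
\begin{align*}
\E[\ell(X_{j-1},D_{j-1},u_j)]={}&\E[Q_j(X_{j-1},D_{j-1})]-\E[Q_{j+1}(X_j,D_j)]\\
&+\sigma^2c_{j+1}+h_j\,\E\big[(u_j-\varphi_j(X_{j-1},D_{j-1}))^2\big].
\end{align*}
The last trade is $u_N=X_{N-1}$ and costs $Q_N(X_{N-1},D_{N-1})$. The sum over all periods therefore telescopes to
\begin{equation}\label{eq:verification}
J_n(x,d;u)=Q_n(x,d)+\sigma^2\sum_{j=n+1}^Nc_j+\sum_{j=n}^{N-1}h_j\,\E\big[(u_j-\varphi_j(X_{j-1},D_{j-1}))^2\big].
\end{equation}
The last sum is nonnegative, and it vanishes exactly when $u_j=\varphi_j(X_{j-1},D_{j-1})$ a.s.\ for $n\le j<N$. Together with $u_N=X_{N-1}$ and~\eqref{eq:state}, these equations determine one strategy, forward in time. It is admissible, because its trades add up to $x$ and each $u_j$ is an affine function of $\epsilon_n,\ldots,\epsilon_{j-1}$. This proves~\eqref{eq:V}, \eqref{eq:feedback} and uniqueness. Iterating~\eqref{eq:state} gives~\eqref{eq:optstate}.
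\qed

\bigskip
The proof of the main result is now complete. The two remaining proofs concern only the closed-form expressions.

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:closed}:}
Let $y:=\eta x+\rho d$ be the deviation that would result from filling the whole order at once. This is a discrete version of the hidden deviation of~\cite[Section~1.4]{AKU24}. Claim~\eqref{eq:abc} is equivalent to
\begin{equation}\label{eq:rankone}
2\eta\,Q_n(x,d)=p_ny^2-\rho^2d^2,
\end{equation}
which is the form found in~\cite[Theorem~2.1]{AKU21} for $\nu=0$. It holds for $n=N$ because $p_N=1$.

Assume~\eqref{eq:rankone} for $n+1$, and let $H$ denote the left side of~\eqref{eq:step}. We parametrize the trade by $v:=\eta(x-u)+\rho z=y-\kappa z$. The map $u\mapsto v$ is an affine bijection of $\R$, and
\begin{equation}\label{eq:change}
\kappa z=y-v,\qquad\kappa\eta(x-u)=v-\rho y.
\end{equation}
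By~\eqref{eq:squares}, the hypothesis and the definition of $p_{n+1}$,
\begin{align*}
\kappa^2(2\eta H+\rho^2d^2)&=(1-\rho^2)(y-v)^2+\theta(v-\rho y)^2+\kappa^2p_{n+1}v^2\\
&=m\frac{w_n}{w_{n+1}}\,v^2-2myv+(1-\rho^2+\theta\rho^2)\,y^2 .
\end{align*}
The unique minimizer is $v=yw_{n+1}/w_n$, and the minimum is
\[
\Big(1-\rho^2+\theta\rho^2-m\frac{w_{n+1}}{w_n}\Big)y^2=\kappa^2p_ny^2 .
\]
Here we used~\eqref{eq:w} in the form $m(w_{n-1}+w_{n+1})/w_n=2m+\theta\kappa^2=2(1-\rho^2)+\theta(1+\rho^2)$. By Lemma~\ref{lem:key}, the minimum of $H$ is $Q_n(x,d)$ and is attained at $u=\varphi_n(x,d)$. This proves~\eqref{eq:rankone} for $n$, and shows that the optimal trade corresponds to $v=yw_{n+1}/w_n$.

It follows that $Y_n:=\eta X_{n-1}^\circ+\rho D_{n-1}^\circ$ satisfies $Y_{n+1}=Y_nw_{n+1}/w_n+\rho\epsilon_n$ for $n<N$. Dividing by $w_{n+1}$ and summing gives $Y_n=w_n\xi_{n-1}$. Now~\eqref{eq:XD} is~\eqref{eq:change} with $y=w_n\xi_{n-1}$, $v=w_{n+1}\xi_{n-1}$, $x-u=X_n^\circ$ and $z=D_n^\circ-\epsilon_n$.
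\qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:U}:}
By~\eqref{eq:wexplicit}, $w_n-w_{n+1}=\kappa/(2-\kappa)$ and $(2-\kappa)w_1=2+(N-2)\kappa$. Inserting this in~\eqref{eq:XD} gives the deviations. The trades follow from $\eta u_n^\circ=D_n^\circ-\rho D_{n-1}^\circ$ for $n<N$ and from $\sum_{n=1}^Nu_n^\circ=X_0$.
\qed

\end{document}
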